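# On a Diophantine threshold in estimating the finite time survival probability with zero initial surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classical risk model with zero initial surplus when the claim intensity and the claim size distribution are unknown and restricted only by the net profit condition. The data are the claim totals of $n$ periods of length $1$ and $n$ periods of length $a\ge1$. For every fixed $a$ and $t>0$, we find the minimax root mean squared error for the probability of survival to time $t$, up to powers of $\log n$. It depends on the arithmetic of $a$. If $a$ is irrational with irrationality exponent below $5/2$, the rate is exactly $n^{-1/2}$ for every $t\ge a$. If the exponent exceeds $5/2$, this rate is unattainable for almost every $t$. If $a=p/q$ in lowest terms and $qt$ is not an integer, the exact rate is $(\log\log n)^2(\log n)^{-7/2}$. In particular, annual totals give the rate $n^{-1/2}$ at whole years and this logarithmic rate at all other horizons. One estimator, which needs no bandwidth, attains all the upper bounds.

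**Keywords:** Finite time survival probability, Seal's formula, Aggregate claims, Minimax rate, Aliasing, Irrationality exponent.

## 1 Introduction

Claims are often recorded only as totals over accounting periods. In this paper we determine how accurately the finite time survival probability with zero initial surplus can be estimated from such totals, uniformly over portfolios of all sizes.

The surplus process of the classical risk model, started from zero, is

$$U_t=ct-S_t,\qquad S_t=\sum_{j=1}^{N_t}X_j .$$

Here $c>0$ is the known premium rate, $N$ is a Poisson process with intensity $\lambda$, and the claims $X_j>0$ are i.i.d. with law $F$ and independent of $N$. The quantity to be estimated is

$$\varphi(t)=\mathbb P(U_s\ge0\ \text{ for all } s\le t).$$

Finite time ruin probabilities have been estimated from individual claims by Loisel et al. (2008), Qin and Pitts (2012) and Zhang (2017). Our starting point is Zhang, Yang and Yang (2013). For known $\lambda$ and a smooth claim density, they combine Seal's formula with Fourier inversion and obtain an asymptotically normal estimator of $\varphi(t)$. They close by discussing an unknown intensity, estimated from claim counts at lattice times.

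When only totals are observed, the usual approach is to recover $\lambda F$ first. This is the decompounding problem of Buchmann and Grübel (2003), van Es et al. (2007) and Coca (2018). Root-$n$ limit theorems are available for a fixed model. However, the inversion divides by a characteristic function that can be as small as $e^{-2\lambda}$, so these theorems say little about large portfolios.

Neumann and Reiß (2009) show that functionals of a Lévy measure have logarithmic minimax rates when the characteristic function decays exponentially. Zhang and Yang (2014) estimate the infinite time ruin probability from totals. Kappus (2015) treats irregular sampling, and Duval et al. (2024) estimate the density of the observed increment. We know of no published minimax result for $\varphi(t)$ from totals, and none of the rates in these works depends on the arithmetic of the sampling times.

We allow two period lengths, $1$ and $a\ge1$, and assume only the net profit condition. Let $\|x\|$ be the distance from $x$ to the nearest integer. We prove that, for fixed $a$ and $t$ and up to powers of $\log n$, the minimax root mean squared error is

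$$n^{-1/2}+G_n(t),\qquad G_n(t)=\sup_{k\in\{1,2,\dots\}}\frac{\|kt\|}{k^{3/2}\,\bigl(1+\sqrt n\,\|ka\|\bigr)^{t/a}}. \tag{1.1}$$

In the main cases we also find the exact order, with no logarithmic gap.

The integer $k$ arises as follows. Seal's formula involves only the law of $S_t$, whose Laplace transform has the form $e^{-t\Phi}$. Periods of length $1$ reveal $e^{-\Phi}$, and hence $\Phi$ up to a term $2\pi ik$. In a large portfolio the transform can fall below the noise level and reappear at a higher frequency, so $k$ cannot be followed by continuity. A wrong $k$ is visible in periods of length $a$ through $\|ka\|$, and it affects the target through $\|kt\|$. Most of our work goes into showing that its correct weight is $k^{-3/2}$.

That unequal spacing can remove aliasing is an old idea; see Shapiro and Silverman (1960) for spectra and Singer and Spilerman (1976) for Markov generators. Formula (1.1) measures what it achieves in the present problem.

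Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 The estimator

Choose the monetary unit so that $c=1$. Put $\nu=\lambda F$, and let $\mathcal M$ be the set of nonzero finite measures on $(0,\infty)$ with $\int x\,\nu(dx)<1$. For $\operatorname{Re}z\ge0$,

$$\mathbb Ee^{-zS_s}=e^{-s\Phi(z)},\qquad \Phi(z)=\int(1-e^{-zx})\,\nu(dx).$$

Seal's formula (Takács (1967), Seal (1978)) can be written as

$$\varphi(t)=\mathbb E\,(1-S_t/t)_+ . \tag{2.1}$$

From now on $z=1+i\omega$ unless stated otherwise. Since $y_+=\frac1{2\pi}\int e^{zy}z^{-2}d\omega$, Fubini's theorem gives

$$\varphi(t)=\frac1{2\pi t}\int e^{tz}\,e^{-t\Phi(z)}\,\frac{d\omega}{z^2}. \tag{2.2}$$

Let $Y_1,\dots,Y_n$ and $Y_1',\dots,Y_n'$ be the totals of the periods of length $1$ and $a$, respectively. Write $|f|_*=\sup_\omega|f(\omega)|/\log(e+|\omega|)$, and define

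$$\Delta_n(\nu)=\max\Bigl\{\Bigl|\tfrac1n\textstyle\sum_je^{-zY_j}-e^{-\Phi(z)}\Bigr|_*,\ \Bigl|\tfrac1n\sum_je^{-zY_j'}-e^{-a\Phi(z)}\Bigr|_*\Bigr\},$$

$$d(\nu,\tilde\nu)=\max_{s\in\{1,a\}}\bigl|e^{-s\Phi(z)}-e^{-s\tilde\Phi(z)}\bigr|_* .$$

The space $(\mathcal M,d)$ embeds isometrically in $C_0(\mathbb R)^2$, so it has a dense sequence. Fix one, and let $\hat\nu_n$ be its first member with $\Delta_n(\hat\nu_n)\le\inf_{\mathcal M}\Delta_n+1/n$. Then

$$d(\hat\nu_n,\nu)\le2\Delta_n(\nu)+1/n\qquad\text{for all }\nu\in\mathcal M. \tag{2.3}$$

Our estimator $\hat\varphi_n(t)$ is the survival probability (2.2) of the fitted model $\hat\nu_n$. The same fit is used for every horizon. Minimum distance fitting with a logarithmic weight is taken from Neumann and Reiß (2009).

## 3 Assumptions and asymptotic properties

The following assumptions are in force throughout.

**Assumption N** The net profit condition $\lambda\mathbb EX_1<c$ holds, that is, $\nu\in\mathcal M$.

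**Assumption O** We observe the claim totals of $2n$ disjoint periods, $n$ of length $1$ and $n$ of length $a$. The number $a\ge1$ is fixed and known.

The maximal risk of our estimator and the minimax risk are

$$\hat{\mathcal R}_n(t)=\sup_{\nu\in\mathcal M}\bigl(\mathbb E(\hat\varphi_n(t)-\varphi(t))^2\bigr)^{1/2},\qquad \mathcal R_n(t)=\inf_{T_n}\sup_{\nu\in\mathcal M}\bigl(\mathbb E(T_n-\varphi(t))^2\bigr)^{1/2},$$

where $T_n$ ranges over all estimators. We write $x_n\asymp y_n$ if $x_n/y_n$ stays between two positive constants for large $n$. These constants may depend on $a$ and $t$.

We begin with portfolios of bounded size, where the behaviour is the one familiar from decompounding.

**Proposition 1** *For every $a\ge1$, $t>0$ and $\lambda_0<\infty$, we have $\mathbb E(\hat\varphi_n(t)-\varphi(t))^2=O(n^{-1})$ uniformly over the models in $\mathcal M$ with $\lambda\le\lambda_0$.*

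The main theorem removes the bound on $\lambda$.

**Theorem 1** *For every $a\ge1$ and $t>0$ there is $C=C(a,t)$ such that, for all large $n$,*

$$(\log n)^{-C}\bigl(n^{-1/2}+G_n(t)\bigr)\le\mathcal R_n(t)\le\hat{\mathcal R}_n(t)\le(\log n)^{C}\bigl(n^{-1/2}+G_n(t)\bigr).$$

The irrationality exponent $\mu\in[2,\infty]$ of an irrational $a$ is the supremum of the numbers $1+\tau$ such that $\|ka\|\le k^{-\tau}$ for infinitely many positive integers $k$.

**Theorem 2** *Let $a$ be irrational with irrationality exponent $\mu$.*

*(1) If $\mu<5/2$, then $\mathcal R_n(t)\asymp\hat{\mathcal R}_n(t)\asymp n^{-1/2}$ for every $t\ge a$. Moreover, for $a<t_0<t_1<\infty$,*

$$\sup_{\nu\in\mathcal M}\mathbb E\sup_{t_0\le t\le t_1}(\hat\varphi_n(t)-\varphi(t))^2=O(n^{-1}).$$

*(2) For any $\mu$ and Lebesgue almost every $t>0$,*

$$\liminf_{n\to\infty}\frac{-\log\mathcal R_n(t)}{\log n}=\min\Bigl\{\frac12,\ \frac t{2a},\ \frac3{4(\mu-1)}\Bigr\}.$$

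*The inequality $\ge$ holds for every $t>0$. In particular, if $\mu>5/2$, then $\limsup\sqrt n\,\mathcal R_n(t)=\infty$ for almost every $t$.*

**Theorem 3** *Let $a=p/q$ in lowest terms, and let $t>0$.*

*(1) If $qt$ is not an integer, then*

$$\mathcal R_n(t)\asymp\hat{\mathcal R}_n(t)\asymp\frac{(\log\log n)^2}{(\log n)^{7/2}}.$$

*(2) If $t$ is an integer, or if $qt$ is an integer and $t\ge a$, then $\mathcal R_n(t)\asymp\hat{\mathcal R}_n(t)\asymp n^{-1/2}$.*

**Remark 1** Theorem 3 omits finitely many horizons, all smaller than $a$. For these, Theorem 1 gives the rate $n^{-t/(2a)}$ up to logarithms. The upper bound in Theorem 3(1) holds for every $a\ge1$ and $t>0$.

**Remark 2** The lower bounds are proved with claim densities that are mixtures of gamma densities with a common scale and shape at least $6$. These satisfy the smoothness assumptions of Zhang, Yang and Yang (2013), though not with uniform constants. The lower bound in Theorem 3(1) already holds over the models with $\lambda\le(\log n)^7$.

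## 4 Examples

For the facts from Diophantine approximation used here and in the Appendix, see Bugeaud (2012).

**Example 1.** Suppose that accounts are closed once a year, so that $a=1$. The two-year survival probability has minimax rate $n^{-1/2}$. For two and a half years the minimax rate is $(\log\log n)^2(\log n)^{-7/2}$.

**Example 2.** Suppose that periods of 30 and 31 days alternate, so that $a=31/30$. The rate is $n^{-1/2}$ for every horizon that is a whole number of days and at least 30 days long. With periods of 30 days only, this rate holds only at multiples of 30 days.

**Example 3.** Almost every real number has $\mu=2$, and by Roth's theorem so does every algebraic irrational. Thus $a=\sqrt2$ gives the rate $n^{-1/2}$ at all horizons $t\ge\sqrt2$, uniformly over $\mathcal M$. If $\mu=4$, the exponent in Theorem 2(2) is $1/4$ for almost every $t\ge a$. If $a$ is a Liouville number, no polynomial rate holds for almost every $t$.

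## 5 Concluding remarks

We have found the minimax rate for the finite time survival probability with zero initial surplus from claim totals over periods of one or two lengths. Under the net profit condition alone, equal periods give only a logarithmic rate between accounting dates. A second period of almost any length restores the parametric rate at every horizon that is at least as long as both periods.

Several questions remain. Theorem 1 has a logarithmic gap, and we do not decide when the exact rate $n^{-1/2}$ holds at $\mu=5/2$. We have not studied the computation of $\hat\nu_n$. A positive initial surplus is not covered, because the survival probability then involves the laws of $S_s$ for all $s\le t$.

## Appendix

### A Proofs of the results in Section 3

The letter $C$ denotes a positive constant that depends only on $a$ and $t$ and may change from line to line. The sample size exceeds a threshold that depends only on $a$ and $t$. The Lebesgue measure of a set $E$ is $|E|$. Lemmas 1-6 give the upper bounds and Lemmas 7-10 the lower bounds.

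**Lemma 1** *Let $\varepsilon=d(\hat\nu_n,\nu)$. Uniformly over $\mathcal M$, we have $\mathbb E\varepsilon^2\le C/n$ and $\mathbb P(\varepsilon>n^{-1/2}\log n)\le C/n$.*

**Proof.** Let $f(\omega)$ be either of the two differences in $\Delta_n(\nu)$. Since $e^{-y}\le1$ and $ye^{-y}\le1$ for $y\ge0$, both $\mathbb E|f(\omega)|$ and $\mathbb E|f'(\omega)|$ are at most $n^{-1/2}$. Hence

$$f_j:=\sup_{[j,j+1]}|f|\le\int_j^{j+1}(|f|+|f'|)$$

has mean at most $2n^{-1/2}$. Changing one observation changes $f_j$ by at most $2/n$, so the bounded differences inequality gives $\mathbb P(\sqrt nf_j>2+y)\le e^{-y^2/2}$. As $|f|$ is even, for $x\ge4$,

$$\mathbb P(\sqrt n|f|_*>x)\le\sum_{j\ge0}e^{-x^2\log^2(e+j)/8}\le Ce^{-x^2/8}.$$

Now apply (2.3). ■

Survival probabilities lie in $[0,1]$, so the event $\{\varepsilon>n^{-1/2}\log n\}$ contributes at most $C/n$ to the mean squared error. In the upper bounds we therefore assume $\varepsilon\le n^{-1/2}\log n$. The rest of the argument is deterministic.

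Let $\hat\Phi$ be the exponent of $\hat\nu_n$, and put $D=\Phi-\hat\Phi$. By Assumption N, $|D'|\le2$ and $|D''|\le2$ on the half-plane $\operatorname{Re}z\ge1$, and $D(1)\in[-1,1]$. Define

$$R(\omega)=\int(1-\cos\omega x)e^{-x}\nu(dx)=\operatorname{Re}\Phi(z)-\Phi(1),$$

and define $\hat R$ in the same way from $\hat\nu_n$. Then $e^{-1-R}\le|e^{-\Phi}|\le e^{-R}$, and $R$ is even and $1$-Lipschitz. Also $\sqrt R$ is subadditive, because $\sqrt{2R(\omega)}$ is the norm of $1-e^{i\omega x}$ in $L^2(e^{-x}\nu)$.

Let $k(\omega)$ be the integer nearest to $\operatorname{Im}D(z)/2\pi$, with ties rounded towards zero. Since $|\operatorname{Im}D(z)|\le2|\omega|$, we have $|k(\omega)|\le|\omega|$. Finally, put

$$\varepsilon_\omega=\varepsilon\log(e+|\omega|),\qquad\Omega=\{|\omega|\le n:\ \varepsilon_\omega e^{1+R(\omega)}\le1/2\}.$$

The set $\Omega$ is compact and contains $0$.

**Lemma 2** *On $\Omega$,*

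$$|D(z)-2\pi ik(\omega)|\le2\varepsilon_\omega e^{1+R}\le1,\qquad\hat R\le R+2,\qquad\|k(\omega)a\|\le C\varepsilon_\omega e^{aR}. \tag{A.1}$$

*In particular, $k$ is locally constant on $\Omega$. Moreover, with $C$ locally bounded in $t>0$,*

$$|\hat\varphi_n(t)-\varphi(t)|\le C\bigl(\varepsilon^{t\wedge1}+n^{-1}+I\bigr),\qquad I=\int_\Omega e^{-tR(\omega)}\|k(\omega)t\|\frac{d\omega}{|z|^2}. \tag{A.2}$$

**Proof.** For $s\in\{1,a\}$ we have $|e^{sD}-1|\le\varepsilon_\omega e^{s(1+R)}$. Also $|\log(1+w)|\le2|w|$ for $|w|\le1/2$. Taking $s=1$ gives the first bound in (A.1). The second follows from $\hat R=R-\operatorname{Re}D(z)+D(1)$.

The third bound is trivial if $\varepsilon_\omega e^{a(1+R)}>1/2$. Otherwise $aD$ is within $2\varepsilon_\omega e^{a(1+R)}$ of $2\pi i\mathbb Z$, and we compare this with $a$ times the first bound.

On $\Omega$ we now have

$$|e^{-t\Phi}-e^{-t\hat\Phi}|\le e^{-tR}|1-e^{tD}|\le Ce^{-tR}\bigl(\|kt\|+\varepsilon_\omega e^R\bigr), \tag{A.3}$$

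and $\varepsilon_\omega e^{(1-t)R}\le\varepsilon_\omega^{t\wedge1}$. On $[-n,n]\setminus\Omega$, both $|e^{-\Phi}|$ and $|e^{-\hat\Phi}|$ are at most $\min(1,C\varepsilon_\omega)$, so the left side of (A.3) is at most $C\varepsilon_\omega^{t\wedge1}$. For $|\omega|>n$ it is at most $2$. Insert these bounds in (2.2). ■

**Proof of Proposition 1.** Here $R\le2\lambda_0$. For large $n$ it follows that $\Omega=[-n,n]$, and hence $k\equiv0$ on $\Omega$. By (A.3) and (2.2), the error is at most $Ce^{2\lambda_0}\varepsilon+C/n$. Apply Lemma 1. □

The next lemma is a local form of the level set argument of Halász (1977).

**Lemma 3** *Let $V\ge0$ be continuous and even, with $V(0)=0$ and $\sqrt V$ subadditive. Suppose that $0<4r\le h\le\max_{[0,y]}V$. If $E\subset\{V\le r\}$ is measurable with diameter at most $y$, then*

$$|E|\le7\sqrt{r/h}\;\bigl|\{V\le h\}\cap[-2y,2y]\bigr|.$$

**Proof.** Subtracting a point of $E$ from $E$ gives a set $E'\subset[-y,y]$ on which $\sqrt V\le2\sqrt r$. For each integer $j\ge0$ with $(5j+2)\sqrt r\le\sqrt h$, choose $\xi_j\in[0,y]$ with $\sqrt{V(\xi_j)}=5j\sqrt r$. There are at least $\sqrt{h/r}/7$ such $j$. On $\xi_j+E'$ we have $|\sqrt V-5j\sqrt r|\le2\sqrt r$. These translates are therefore disjoint subsets of $\{V\le h\}\cap[-2y,2y]$. ■

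For $r\ge1$ let $A_r=\Omega\cap\{R\le r\}$. The following lemma is the source of the exponent $3/2$. It says that $k$ can make large jumps on $A_r$ only if $A_r$ is sparse.

**Lemma 4** *Suppose that distinct values of $k$ on $A_r$ differ by at least $m\ge1$. Then*

$$\int_{A_r\cap\{k\ne0\}}\frac{d\omega}{\omega^2}\le\frac{C\sqrt r}{m^{3/2}},\qquad\int_{A_r\cap\{k\ne0\}}\frac{d\omega}{|\omega|}\le\frac{C\sqrt r\log n}{m^{1/2}}.$$

**Proof.** We may assume that $k$ is not constant on $A_r$. Put

$$\nu^*=e^{-x}(\nu+\hat\nu_n),\qquad R^*=R+\hat R,\qquad D_0(y)=D(1+iy)-D(1).$$

Then $R^*\le4r$ on $A_r$, and $D_0(y)=\int(1-e^{-iyx})e^{-x}(\nu-\hat\nu_n)(dx)$. If $\omega$ and $\omega+y$ lie in $A_r$, then $R^*(y)\le16r$ by subadditivity. The Cauchy-Schwarz inequality gives

$$|D_0(\omega+y)-D_0(\omega)-D_0(y)|\le\int|1-e^{-i\omega x}||1-e^{-iyx}|\,d\nu^*\le2\sqrt{R^*(\omega)R^*(y)}\le16r. \tag{A.4}$$

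Let $\ell$ be the least distance between two points of $A_r$ with different values of $k$. It is attained by compactness. At two such points the values of $D$ differ by at least $2\pi m-2\ge4m$. Hence $\ell\ge2m$ and, by (A.4),

$$|D_0(\ell)|\ge4m-16r.$$

Let $J$ be a closed interval of length $\ell/2$. We claim that

$$|A_r\cap J|\le C\ell\sqrt{r/m}. \tag{A.5}$$

Let $y$ be the diameter of $A_r\cap J$, which we may assume positive. Since $k$ is constant on $A_r\cap J$, (A.1) and (A.4) give $|D_0(y)|\le2+16r\le18r$.

Put $b=\ell/y\ge2$ and $h=\max_{[0,y]}R^*$. For real $v$,

$$|1-e^{-ibv}-b(1-e^{-iv})|\le4b^2\min(1,v^2)\le28b^2\Bigl(1-\frac{\sin v}v\Bigr).$$

Taking $v=yx$ and integrating against $\nu^*$ gives

$$|D_0(\ell)-bD_0(y)|\le\frac{28b^2}{y}\int_0^yR^*\le28b^2h.$$

Therefore $4m\le16r+18rb+28b^2h\le34b^2(r+h)$, so that

$$y\le3\ell\sqrt{(r+h)/m}.$$

If $h<16r$, this proves (A.5). If $h\ge16r$, Lemma 3 applied to $R^*$ gives $|A_r\cap J|\le28y\sqrt{4r/h}$, and (A.5) follows again.

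Since $0\in A_r$ and $k(0)=0$, the set $A_r\cap\{k\ne0\}$ lies in $\{\ell\le|\omega|\le n\}$. Cover this range by intervals of length $\ell/2$, apply (A.5) to each, and use $\ell\ge2m$. ■

Splitting $I$ according to the size of $R$ gives

$$I\le\frac Cn+C\sum_{r=1}^{\lceil t^{-1}\log n\rceil}e^{-tr}I_r,\qquad I_r=\int_{A_r}\|k(\omega)t\|\frac{d\omega}{|z|^2}. \tag{A.6}$$

By (A.1), there is $C_0=C_0(a)\ge1$ such that

$$\|k(\omega)a\|\le\eta_r:=C_0n^{-1/2}(\log n)^2e^{ar}\qquad\text{on }A_r. \tag{A.7}$$

**Lemma 5** *We have $I\le(\log n)^C(n^{-1/2}+G_n(t))$.*

**Proof.** Write $\lesssim$ for an inequality up to a factor $(\log n)^C$. Fix $r$ in the range of (A.6), and put $\eta=\eta_r$, $s=t/a$ and $G=G_n(t)$. Since $e^{-tr}\lesssim(\sqrt n\eta)^{-s}$, it suffices to prove

$$I_r\lesssim(\sqrt n\eta)^s(n^{-1/2}+G). \tag{A.8}$$

By the definition of $G$, for integers $j\ge1$ and $y\ge n^{-1/2}$,

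$$\|ja\|\le8y\quad\Longrightarrow\quad\|jt\|\le Cj^{3/2}(\sqrt ny)^sG. \tag{A.9}$$

If $\eta>1/8$, the bound $\|kt\|\le|\omega|\,\|t\|$ gives $I_r\lesssim\|t\|$. Then (A.9) with $j=1$ and $y=\eta$ proves (A.8).

Let $\eta\le1/8$. Dirichlet's theorem gives coprime integers $p,q$ with $1\le q\le1/(8\eta)$ and $|qa-p|\le8\eta$. For a value $k$ taken on $A_r$, let $l$ be the integer nearest to $ka$, and consider the integer

$$h=kp-lq=q(ka-l)-k(qa-p).$$

We have $|h|\le1/8+8\eta|k|$, and therefore $|h|\le10\eta|k|$. For two values $k,k'$ we have similarly $|h-h'|\le1/4+8\eta|k-k'|$. If $h\ne h'$, this forces $|k-k'|\ge3q/4$. If $h=h'$, then $q$ divides $k-k'$. So Lemma 4 applies with $m=\max(1,3q/4)$.

Choose $k_0\in\{1,\dots,q\}$ with $k_0p\equiv1\pmod q$. Then $\|k_0a\|\le1/q+8\eta\le2/q$. Also $k=hk_0+jq$ for an integer $j$ with $|j|\le|k|/q+|h|\le3|k|/q$. Hence

$$\|kt\|\le C|\omega|\bigl(q^{-1}\|qt\|+\eta\|k_0t\|\bigr),$$

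and the second bound of Lemma 4 gives

$$I_r\lesssim q^{-3/2}\|qt\|+\eta q^{-1/2}\|k_0t\|.$$

By (A.9) with $y=\eta$, the first term is at most $C(\sqrt n\eta)^sG$. If $s\ge1$, the second term is at most $\eta\le(\sqrt n\eta)^sn^{-1/2}$. If $s<1$, then (A.9) with $y=1/q$ bounds it by $C(\eta q)^{1-s}(\sqrt n\eta)^sG$, and $\eta q\le1$. This proves (A.8). ■

The next bound uses only the periods of length $1$. Because claims are positive, $D$ is analytic in a half-plane, and this lets us follow $k$ across some gaps of $\Omega$.

**Lemma 6** *We have $I\le C(\log\log n)^2(\log n)^{-7/2}$.*

**Proof.** In this proof put $L=(\log n)/20$ and $E=\{R\le4L\}\cap[1-n,n-1]$. If $\omega\in E$, then $R\le4L+1$ on $[\omega,\omega+1]$. This interval therefore lies in $\Omega$, and on it $k$ is constant and $|D-2\pi ik|\le e^{-4L}$. Taylor's formula with step $e^{-2L}$ gives $|D'(1+i\omega)|\le3e^{-2L}\le2e^{-L}$.

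The logarithm of the modulus of a bounded analytic function on a half-plane is at most the Poisson integral of its boundary values (Garnett (1981), Chapter II). Applied to $D'/2$, this gives

$$|D'(1+y+iv)|\le2\exp\Bigl(-\frac L\pi\int_E\frac{y\,d\omega}{y^2+(\omega-v)^2}\Bigr),\qquad y>0. \tag{A.10}$$

Define

$$B=\{R\le L\},\qquad m(y)=\frac{|B\cap[-y,y]|}{2y},\qquad\vartheta=\frac{40\log L}L,\qquad W=L^4\wedge\inf\{y>0:m(y)\le\vartheta\}.$$

Since $B\supset[-L,L]$, we have $W\ge L/\vartheta$.

Let $\omega_0\in B\cap[-W,W]$. By subadditivity, $E$ contains both $B\cap[-W,W]$ and its translate by $\omega_0$. Consider the polygonal path through the points

$$1+i\omega_0,\qquad1+W+i\omega_0,\qquad1+W,\qquad1.$$

As $m(y)\ge\vartheta$ for $y\le W$, the integral in (A.10) is at least $\vartheta$ on the two horizontal segments and at least $2\vartheta/5$ on the vertical one. Thus $|D'|\le2e^{-L\vartheta/8}=2L^{-5}$ along the path, whose length is at most $3L^4$. Since $D(1)$ is real, $k(\omega_0)=0$. It follows that

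$$I\le\pi e^{-tL}+\int_{|\omega|>W}e^{-tR}\frac{d\omega}{\omega^2}.$$

If $W=L^4$, we are done. Otherwise $m(W)=\vartheta<1/2$, so $\max_{[0,W/2]}R>L$. For an interval $J$ of length $W/2$ and $0<r\le L/4$, Lemma 3 gives $|\{R\le r\}\cap J|\le14\vartheta W\sqrt{r/L}$. Consequently,

$$\int_Je^{-tR}d\omega=\int_0^\infty te^{-tr}|\{R\le r\}\cap J|\,dr\le CW\bigl(\vartheta L^{-1/2}+e^{-tL/4}\bigr).$$

Summing over intervals covering $\{|\omega|>W\}$ bounds the remaining integral by

$$C\vartheta L^{-1/2}/W\le C\vartheta^2L^{-3/2}\le C(\log L)^2L^{-7/2}.\qquad■$$

We turn to the lower bounds. Let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance; we apply it to random variables through their laws. It is subadditive over products, does not increase under a common randomization, and is at most the $L^1$ distance. The total variation distance is at most $H$. See Tsybakov (2009), Chapter 2.

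For any subordinator $S$, possibly with drift, write $\varphi_S=\mathbb E(1-S_t/t)_+$.

**Lemma 7** *Let $S,S'$ be subordinators with $\mathbb ES_1,\mathbb ES_1'\in(0,1)$ and $H^2(S_s,S_s')\le1/(8n)$ for $s\in\{1,a\}$. Then $\mathcal R_n(t)\ge|\varphi_S-\varphi_{S'}|/4$. In particular, $\mathcal R_n(t)\ge C^{-1}n^{-1/2}$.*

**Proof.** Let $\Gamma$ be an independent compound Poisson process with intensity $1/\zeta$ and gamma jumps of shape $6$ and mean $\zeta$. The subordinator $\Gamma(S_s)$ is compound Poisson with intensity at most $1/\zeta$ and has the same mean as $S_s$. It therefore defines a model in $\mathcal M$. Its claim law is a mixture of gamma laws with shapes $6,12,\dots$ and a common scale. Since $\mathbb E(\Gamma(S_t)-S_t)^2\le2t\zeta$, (2.1) shows that its survival probability is $\varphi_S+O(\sqrt\zeta)$. The same statements hold for $S'$.

Composition with $\Gamma$ is a common randomization. Hence the laws of the $2n$ observations under the two new models have $H^2\le1/4$ and total variation distance at most $1/2$. Le Cam's two-point inequality gives

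$$\mathcal R_n(t)\ge\tfrac14|\varphi_S-\varphi_{S'}|-C\sqrt\zeta. \tag{A.11}$$

Let $\zeta\to0$.

For the last assertion take claims of constant size $t$, so that $\varphi_S=e^{-\lambda t}$. Use the intensities $\lambda=1/(2t)$ and $\lambda'=\lambda+C^{-1}n^{-1/2}$, together with the bound

$$H^2(\mathrm{Poisson}(x),\mathrm{Poisson}(y))\le(\sqrt x-\sqrt y)^2.\qquad■$$

We next construct integer claims that imitate a drift. From here on,

$$L=\lceil20\log n\rceil,\qquad K=\lceil4L/\log L\rceil,\qquad\rho=1-1/K,\qquad B(w)=\frac{1-w}{1-\rho w}.$$

Define real numbers $b_j$ and a $2\pi$-periodic function $P$ by

$$Q(w):=B(w)^L=1-\sum_{j\ge1}jb_jw^j,\qquad P(\omega)=\sum_{j\ge1}b_j(e^{ij\omega}-1).$$

**Lemma 8** *We have $\sum jb_j=1$ and*

$$\sum|b_j|\le2L^{1/4},\qquad\sum j|b_j|\le CLK,\qquad\sum j^2|b_j|\le CLK^2.$$

*If $|\omega|\le1/(3K)$, then $|P(\omega)-i\omega|\le e^{-L}$. If $1/(3K)\le|\omega|\le\pi$, then $\operatorname{Re}B(e^{i\omega})\ge1/48$.*

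**Proof.** The first identity is $Q(1)=0$. For $|\omega|\le1/(3K)$ we have $|B(e^{i\omega})|\le K|\omega|\le1/3$. Since $P'(\omega)=i-iQ(e^{i\omega})$, the bound on $P$ follows.

Put $y=|1-e^{i\omega}|^2$. Then

$$|B(e^{i\omega})|^2=\frac y{K^{-2}+\rho y},\qquad\operatorname{Re}B(e^{i\omega})=\frac{(1+\rho)y/2}{K^{-2}+\rho y}.$$

For $1/(3K)\le|\omega|\le\pi$ we have $y\ge1/(23K^2)$, which gives the bound on $\operatorname{Re}B$. On the whole unit circle, $|B|\le2/(1+\rho)\le e^{1/K}$, and $e^{L/K}\le L^{1/4}$.

Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the circle. From $B'=-(1-\rho)(1-\rho w)^{-2}$ we get $|B'|\le K$, $|B''|\le2K|B'|$ and $\|B'\|_2^2\le K$. Hence

$$\|Q\|_2\le L^{1/4},\qquad\|Q'\|_2\le L^{5/4}K^{1/2},\qquad\|Q''\|_2\le2L^{9/4}K^{3/2}.$$

Parseval's identity and the Cauchy-Schwarz inequality give $\sum|b_j|\le2\|Q\|_2$ and $\sum j|b_j|\le2\|Q'\|_2\le CLK$. Splitting the last sum at $j=LK$ gives

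$$\sum j^2|b_j|\le(LK)^{1/2}\|Q'\|_2+C(LK)^{-1/2}\|Q''\|_2\le CL^{7/4}K\le CLK^2.\qquad■$$

Fix an integer $1\le k\le n$. Write $ka=l+\delta$ with $l\in\mathbb Z$ and $|\delta|=\|ka\|$, and put $\theta_0=\delta/a$. Let

$$\nu_j=k|b_j|+48L(1-\rho)\rho^{j-1},\qquad j\ge1.$$

For $\theta\in\{0,\theta_0,k\}$, let $N^\theta$ be the compound Poisson process with jumps of size $j$ at rate $\nu_j-\theta b_j$. This rate is at least $48L(1-\rho)\rho^{j-1}$. Put $T_s^\theta=N_s^\theta+\theta s$. By Lemma 8, $\mathbb ET_1^\theta$ does not depend on $\theta$, and

$$\mathbb ET_1^0\le CkLK,\qquad48LK^2\le\operatorname{Var}T_1^0\le CkLK^2. \tag{A.12}$$

Moreover,

$$\mathbb Ee^{i\omega T_s^\theta}=\mathbb Ee^{i\omega T_s^0}\,\exp\{s\theta(i\omega-P(\omega))\}. \tag{A.13}$$

Put $\beta=\log(1+L\sqrt n|\delta|)$, so that $\beta\le L$. If $\delta=0$, let $S^\theta=T^\theta$ and regard the three processes below as zero. If $\delta\ne0$, let

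$$S^\theta=T^\theta+Z+\Pi+\Xi,$$

where the terms are independent and

- $Z$ is a gamma process with $Z_a\sim\mathrm{Gamma}(3,1)$;
- $\Pi$ is a Poisson process with $\mathbb E\Pi_a=L^8$;
- $\Xi$ is compound Poisson with intensity $\beta/a$ and jumps with the $\mathrm{Gamma}(L,1)$ density $\gamma_L$.

Both $S^0$ and $S^k$ are subordinators.

**Lemma 9** *For $s\in\{1,a\}$, we have $H^2(S_s^0,S_s^k)=o(1/n)$ uniformly in $k\le n$.*

**Proof.** The geometric law $(1-\rho)\rho^{j-1}$ has generating function $1-B$. By Lemma 8, $|\mathbb Ee^{i\omega T_s^\theta}|\le e^{-L}$ for $1/(3K)\le|\omega|\le\pi$. For smaller $|\omega|$ we use (A.13). Together these give

$$|\mathbb Ee^{i\omega T_s^\theta}-\mathbb Ee^{i\omega T_s^0}|\le Cke^{-L}\le Cn^{-19},\qquad|\omega|\le\pi. \tag{A.14}$$

We use the following fact twice. Suppose that two laws on $[-1,\infty)$ with means at most $n^2$ have densities differing by at most $Cn^{-19}$, with respect to Lebesgue measure or to counting measure on a translate of $\mathbb Z$. Then their $L^1$ distance is at most $Cn^{-8}$. This follows by splitting at $n^{10}$ and applying Markov's inequality.

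The variables $T_1^0$ and $T_1^k$ take values in $\mathbb Z$, while $T_a^{\theta_0}$ and $T_a^k$ take values in $\delta+\mathbb Z$. Fourier inversion and (A.14) therefore give

$$H^2(S_1^0,S_1^k)\le Cn^{-8},\qquad H^2(S_a^{\theta_0},S_a^k)\le Cn^{-8}.$$

It remains to compare $S_a^0$ with $S_a^{\theta_0}$ when $\delta\ne0$. Let $f,\tilde f$ be their densities, and let $u,\tilde u$ be the corresponding densities without the term $\Xi_a$. We need three estimates.

First, the square root of the $\mathrm{Gamma}(3,1)$ density is absolutely continuous with a square integrable derivative, so $H^2(Z_a,Z_a+\delta)\le C\delta^2$. Comparing also the Poisson numbers of jumps of each size, we obtain

$$H^2(u,\tilde u)\le C\delta^2+a\theta_0^2\sum b_j^2/\nu_j\le CL^{1/4}\delta^2. \tag{A.15}$$

Second, the Fourier transform of $(u-\tilde u)*\gamma_L$ is bounded by $Cn^{-19}(1+\omega^2)^{-3/2}$. For $|\omega|\le\pi$ this follows from (A.14). For $|\omega|>\pi$ it follows from $(1+\omega^2)^{-L/2}\le e^{-L}$. Hence $\|(u-\tilde u)*\gamma_L\|_1\le Cn^{-8}$. Conditioning on whether $\Xi$ has jumped by time $a$ gives

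$$f-\tilde f=e^{-\beta}(u-\tilde u)+e_1,\qquad\|e_1\|_1\le Cn^{-8}. \tag{A.16}$$

Third, we claim that there is $e_2\ge0$ with

$$u+\tilde u\le C(f+\tilde f)+e_2,\qquad\|e_2\|_1\le Cn^{-8}. \tag{A.17}$$

Let $\pi_j=\mathbb P(\Pi_a=j)$, let $w$ be the density of $Z_a+\Pi_a$, and suppose that $|x-L^8|\le L^5$. Since $\pi_{j+1}/\pi_j=L^8/(j+1)$, we have

$$C^{-1}\le\pi_j/\pi_{\lfloor x\rfloor}\le C\qquad\text{for }|j-x|\le L^3+2.$$

Thus $w(x-y)\ge C^{-1}\pi_{\lfloor x\rfloor}$ for $0\le y\le L^3$. Also $\mathbb P(\Xi_a\le L^3)\ge1/2$, because $\mathbb E\Xi_a\le L^2$. So the density of $Z_a+\Pi_a+\Xi_a$ at $x$ is at least $C^{-1}\pi_{\lfloor x\rfloor}$. On the other hand, the contribution of $\{Z_a\le L^3\}$ to $w(x)$ is at most $C\pi_{\lfloor x\rfloor}$.

It follows that $w$ is at most $C$ times the density of $Z_a+\Pi_a+\Xi_a$, plus a nonnegative remainder. By Chernoff's bound, the integral of the remainder is at most

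$$\mathbb P(Z_a>L^3)+\mathbb P(|Z_a+\Pi_a-L^8|>L^5)\le Ce^{-L^2/C}.$$

Convolving with the laws of $T_a^0$ and $T_a^{\theta_0}$ proves (A.17).

On the set where $|e_1|\le e^{-\beta}|u-\tilde u|$ and $e_2\le(u+\tilde u)/2$, (A.16) and (A.17) give

$$\Bigl(\sqrt f-\sqrt{\tilde f}\Bigr)^2\le\frac{(f-\tilde f)^2}{f+\tilde f}\le Ce^{-2\beta}\frac{(u-\tilde u)^2}{u+\tilde u}\le Ce^{-2\beta}\bigl(\sqrt u-\sqrt{\tilde u}\bigr)^2.$$

Off this set, the left side is at most $|f-\tilde f|\le2|e_1|+2e_2$. By (A.15),

$$H^2(f,\tilde f)\le Ce^{-2\beta}L^{1/4}\delta^2+Cn^{-8}\le CL^{-7/4}n^{-1}.$$

The triangle inequality for $H$ completes the proof. ■

**Lemma 10** *If $1\le k\le n$ and $\|kt\|\ge1/n$, then*

$$\mathcal R_n(t)\ge\frac{\|kt\|\,e^{-\beta t/a}}{Ck^{3/2}L^{12}}.$$

*If in addition $ka$ is an integer, then $\mathcal R_n(t)\ge C^{-1}\|kt\|\,k^{-3/2}L^{-3/2}K^{-2}$.*

**Proof.** Let $m$ and $\sigma^2$ be the mean and variance of the integer valued variable $T_t^0+\Pi_t$, and put $M=\mathbb ES_1^0+\sigma$. By (A.12), $\sigma\ge3K$ and

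$$\sigma M\le Ck^{3/2}L^{12}\ \text{ in general},\qquad\sigma M\le Ck^{3/2}L^{3/2}K^2\ \text{ if }\delta=0. \tag{A.18}$$

Let $\Psi(x)=\mathbb E(x-S_t^0)_+-\mathbb E(x-S_t^k)_+$. This function vanishes for $x\le0$. It is integrable, because the two variables have equal means and finite variances. Its second derivative is the difference of the two laws, so by (A.13) its Fourier transform is

$$\phi_\Psi(\omega):=\int e^{i\omega x}\Psi(x)\,dx=-\omega^{-2}\,\mathbb Ee^{i\omega S_t^0}\,\bigl(1-e^{tk(i\omega-P(\omega))}\bigr).$$

Take $\omega=2\pi+\xi$ with $|\xi|\le1/(2\sigma)$. Uniformly in $\xi$ and $k$, the factors behave as follows.

- By periodicity and Lemma 8, the last factor is $(1-e^{2\pi ikt})(1+o(1))$.
- The characteristic function of $T_t^0+\Pi_t$ is $e^{i\xi m}$ times a number within $\sigma^2\xi^2/2\le1/8$ of $1$.
- The characteristic function of $\Xi_t$ is $e^{-\beta t/a}(1+o(1))$.
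- The factor $\omega^{-2}\mathbb Ee^{i\omega Z_t}$ is a nonzero constant times $1+o(1)$.

Hence there is a number $A$, independent of $\xi$, such that

$$|A|\ge C^{-1}\|kt\|e^{-\beta t/a},\qquad|\phi_\Psi(2\pi+\xi)e^{-i\xi m}-A|\le|A|/2.$$

Fix a smooth probability density $\kappa$ supported in $[-1,1]$. Averaging over $\xi$ with density $2\sigma\kappa(2\sigma\xi)$ gives

$$\frac{|A|}2\le\int_0^\infty|\Psi(x)|\,\Bigl|\phi_\kappa\Bigl(\frac{x-m}{2\sigma}\Bigr)\Bigr|dx\le C\sigma M\sup_{x>0}\frac{|\Psi(x)|}{x+M}.$$

Here we used $m\le tM$, $\sigma\le M$ and the rapid decay of $\phi_\kappa$. So there is $x>0$ with

$$\frac{|\Psi(x)|}{x+M}\ge\frac{|A|}{C\sigma M}. \tag{A.19}$$

It remains to meet the net profit condition. Put $b=x+3tM$. Add to both $S^0$ and $S^k$ independent claims of size $b$ at a rate $g\in\{0,1/(2t)\}$, and divide both processes by $(x+b)/t$. Since $M+b/(2t)<b/t$, the resulting subordinators $S,S'$ have means below $1$. By Lemma 9 they satisfy the hypotheses of Lemma 7.

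As $\Psi(x+b-jb)=0$ for $j\ge2$, conditioning on the number of added claims gives

$$\varphi_S-\varphi_{S'}=\frac{e^{-gt}}{x+b}\bigl(\Psi(x+b)+gt\,\Psi(x)\bigr).$$

For at least one of the two values of $g$, the bracket has modulus at least $|\Psi(x)|/4$. Since $x+b\le C(x+M)$, the result follows from Lemma 7, (A.18) and (A.19). ■

**Proof of Theorem 1.** The upper bound follows from Lemma 1, (A.2) and Lemma 5. For $t<1$, the term $\varepsilon^t$ is absorbed because

$$G_n(t)\ge\|t\|(2\sqrt n)^{-t/a}\ge C^{-1}n^{-t/2}.$$

For the lower bound, Lemma 7 accounts for $n^{-1/2}$. It also accounts for the terms of $G_n(t)$ with $k>n$ or $\|kt\|<1/n$, which are at most $1/n$. Lemma 10 accounts for the other terms, since $e^{\beta}\le L(1+\sqrt n\|ka\|)$. □

**Proof of Theorem 2.** For each $\tau>\mu-1$ there is $c_\tau>0$ such that $\|ka\|\ge c_\tau k^{-\tau}$ for all $k\ge1$.

(1) The lower bound is in Lemma 7. For $t=a$, (2.2) bounds the error by $C\varepsilon$ directly.

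Let $t\in[t_0,t_1]$ with $t_0>a$. Choose $\tau\in(\mu-1,3/2)$ and $1<\gamma<\min\{3/(2\tau),t_0/a\}$. By (A.7), distinct values $k,k'$ on $A_r$ satisfy $\|(k-k')a\|\le2\eta_r$. So Lemma 4 applies with $m=\max\{1,(c_\tau/(2\eta_r))^{1/\tau}\}$ and gives $I_r\le C\sqrt r\,\eta_r^\gamma$. By (A.6),

$$I\le\frac Cn+C\bigl(n^{-1/2}\log^2n\bigr)^\gamma\sum_{r\ge1}\sqrt r\,e^{-(t_0-a\gamma)r}=o(n^{-1/2}).$$

The constants are uniform on $[t_0,t_1]$. By (A.2), the supremum of the error over this interval is at most $C(\varepsilon+n^{-1/2})$. Apply Lemma 1.

(2) The inequality $\ge$ is trivial if $\mu=\infty$. Otherwise let $\tau>\mu-1$ and $\gamma=\min\{t/a,3/(2\tau)\}$. The $k$-th term of $G_n(t)$ is at most

$$k^{-3/2}\Bigl(\frac{k^\tau}{c_\tau\sqrt n}\Bigr)^\gamma\le c_\tau^{-\gamma}n^{-\gamma/2}.$$

Apply Theorem 1 and let $\tau\downarrow\mu-1$.

For the reverse inequality, Lemma 7 bounds the lower limit by $1/2$. If $t$ is not an integer, the term $k=1$ and Theorem 1 bound it by $t/(2a)$.

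Now let $\tau\in(0,\mu-1)$ be rational, and take $k_1<k_2<\cdots$ with $\|k_ia\|\le k_i^{-\tau}$. By Weyl's metric theorem, the sequence $(k_it)$ is equidistributed modulo $1$ for almost every $t$. For such $t$, we have $\|k_it\|\ge1/4$ infinitely often. Along these indices, $n_i=\lfloor k_i^{2\tau}\rfloor$ satisfies $G_{n_i}(t)\ge C^{-1}k_i^{-3/2}$. By Theorem 1 the lower limit is at most $3/(4\tau)$. Let $\tau\uparrow\mu-1$ through the rationals. □

**Proof of Theorem 3.** (1) The upper bound follows from Lemma 1, (A.2) and Lemma 6, for any $a$. The second part of Lemma 10 with $k=q$ gives

$$\mathcal R_n(t)\ge C^{-1}L^{-3/2}K^{-2}\ge C^{-1}(\log\log n)^2(\log n)^{-7/2}.$$

Taking $\zeta=(\log n)^{-7}$ in (A.11) loses only a term of smaller order. This proves the last statement of Remark 2.

(2) The lower bound is in Lemma 7. If $t$ is an integer, then $I=0$. If $qt$ is an integer, then $\|kt\|\le q\|ka\|$ for every integer $k$: the left side vanishes when $q$ divides $k$, and otherwise $\|ka\|\ge1/q$. For $t\ge a$, (A.1) therefore gives $I\le C\varepsilon$. In both cases $t\ge1$, and the upper bound follows from (A.2) and Lemma 1. □
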